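# Adjoint Dimension of Normal Cones to Trajectory Sets of Polyhedral Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many adjoint variables per time step are needed to describe exactly the Fréchet and limiting normal cones to the trajectory set of a polyhedral difference inclusion. Arbitrary semialgebraic relations between consecutive adjoint variables are allowed. If each step depends on only one scalar component of the previous state, two variables always suffice, and one may not. In the plane we settle the question of boundedness for conewise linear homeomorphisms with free initial state, at the zero trajectory. The required number is bounded in the horizon if and only if the map has a periodic ray or all the Fréchet cones are subspaces. Otherwise it grows linearly along a sequence of horizons. In particular, for a discretized asymmetric spring, an exact adjoint system of bounded size exists precisely when the rotation number is rational.

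**Keywords** Union of polyhedral sets · Fréchet normal cone · Limiting normal cone · Adjoint system · Rotation number

**Mathematics Subject Classifications** 49J53 · 90C33 · 37E10 · 52B05

## 1 Introduction

Discretization of a nonsmooth evolution often leads to a trajectory set

$$\Gamma=\{x\in\mathbb R^{KN}\mid x_n\in\Lambda^n(x_{n-1}),\ n=1,\dots,N\},\tag{1}$$

where $x_0$ is given and the graph of each $\Lambda^n:\mathbb R^K\rightrightarrows\mathbb R^K$ is a finite union of convex polyhedra. Optimality conditions over $\Gamma$ involve its normal cones. One would like to express these cones by an adjoint system, in which each time step is linked to the next through a few multipliers.

Standard calculus yields such systems as estimates [11, 13]. Exact formulas for arbitrary unions of polyhedra were given by Henrion and Outrata [7] and by Adam, Červinka and Pištěk [2], but they are not recursive in time. In [2, Theorem 3] an adjoint system is derived for the closure of each stratum of (1). In [2, Remark 3] its obvious analogue for the Fréchet cone to the whole of $\Gamma$ is shown to fail, and the authors express the belief that nothing similar can work.

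The failure of one formula leaves room for others, with more multipliers, case distinctions or nonlinear relations. We therefore ask for the *least number of multipliers per step in any exact adjoint system*, which we call the adjoint dimension. To our knowledge, this quantity has not been studied for normal cones.

For systems with scalar memory, which include the delamination model of [2], the adjoint dimension of both cones is at most two at every point (Theorem 1). For a conewise linear homeomorphism of the plane with free initial state, we determine exactly when it stays bounded at the zero trajectory (Corollary 1). In the unbounded case it is at least proportional to the continued fraction denominators of the rotation number, up to about half the horizon (Theorem 3). This proves the belief of [2] in a strong form, already for a single bi-Lipschitz map with two linear pieces.

Section 2 contains these results, Section 3 compares them with earlier work, and Section 4 applies them to systems with two modes. A lemma on faces of cones with few generators is proved in the Appendix.

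We write $A^*$ for the negative polar of $A$, $\operatorname{con}A$ for its convex conic hull, and $y^\pm=\max\{\pm y,0\}$. The tangent, Fréchet normal and limiting normal cones are denoted by $\mathrm T$, $\hat{\mathrm N}$ and $\mathrm N$.

Near each of its points, a finite union of polyhedra agrees with its translated tangent cone. Hence $T=\mathrm T_\Gamma(\bar x)$ again has the form (1), with initial point $0$ and with each graph replaced by its tangent cone. Moreover,

$$\hat{\mathrm N}_\Gamma(\bar x)=T^*,\qquad \mathrm N_\Gamma(\bar x)=\bigcup_{d\in T}\hat{\mathrm N}_T(d).\tag{2}$$

Only finitely many distinct cones occur in this union [2, Theorem 2], and $\hat{\mathrm N}_T(d)\subset d^\perp$. Consequently there is a finite union $H$ of linear hyperplanes such that

$$T^*\subset\mathrm N_\Gamma(\bar x)\subset T^*\cup H.\tag{3}$$

From semialgebraic geometry [4] we use stability under projection, existence of semialgebraic selections, and cylindrical decomposition into connected analytic cells. The decomposition can be chosen compatible with finitely many given sets, and so that a given semialgebraic map is continuous on each cell.

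## 2 Main results

**Definition 1** An *adjoint system of order $r$* for $S\subset\mathbb R^{KN}$ consists of semialgebraic sets $\Phi_1,\dots,\Phi_N\subset\mathbb R^r\times\mathbb R^K\times\mathbb R^r$ such that

$$S=\{v\mid \exists\,p_0,\dots,p_N\in\mathbb R^r:\ (p_{n-1},v_n,p_n)\in\Phi_n,\ n=1,\dots,N\}.$$

The least such $r$ is the *adjoint dimension* $\operatorname{adim}S$.

The formulas in [2, Theorem 3 and Remark 3] have order $K$. Every semialgebraic $S$ has the trivial system of order $KN$, in which each $p_n$ is a copy of $v$. The sets $\Phi_n$ may depend on $S$ in any way, so lower bounds on $\operatorname{adim}$ exclude a wide class of formulas.

For $r\ge1$, finitely many disjoint copies of $\mathbb R^r$ embed semialgebraically in $\mathbb R^r$. A label from a finite set can therefore be attached to $p_n$ without increasing the order. In particular,

$$\operatorname{adim}(S\cup S')\le\max\{1,\operatorname{adim}S,\operatorname{adim}S'\}.\tag{4}$$

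All our lower bounds come from the following lemma.

**Lemma 1** *Let $T=\mathrm T_\Gamma(\bar x)$, and suppose that $\bar v\in T^*$ satisfies*

$$\{d\in T\mid\langle\bar v,d\rangle=0\}=\mathbb R_+d^1\cup\dots\cup\mathbb R_+d^m.$$

*Assume that for some $n$ the $m$ initial parts $(d^i_1,\dots,d^i_n)$ are linearly independent, and so are the $m$ final parts $(d^i_{n+1},\dots,d^i_N)$. Then both $\hat{\mathrm N}_\Gamma(\bar x)$ and $\mathrm N_\Gamma(\bar x)$ have adjoint dimension at least $m$.*

*Proof* Split $v=(u,w)$ after time $n$. Let $P$ and $Q$ be the matrices whose rows are the initial and the final parts, and let $P^\dagger,Q^\dagger$ be right inverses. Every $(u,w)\in T^*$ satisfies

$$Pu+Qw\le0.\tag{5}$$

The cone $T$ is a finite union of finitely generated cones, and $\bar v$ is strictly negative on each generator outside the rays $\mathbb R_+d^i$. Hence (5) characterizes $T^*$ near $\bar v$.

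Let $S$ be either normal cone, and suppose it has an adjoint system of order $r<m$. Eliminating all multipliers except $p=p_n$ gives

$$S=\bigcup_{p\in\mathbb R^r}A_p\times B_p,$$

where $A_p$ and $B_p$ are the fibers of semialgebraic sets $A$ and $B$. Decompose $A$ and $B$ cylindrically into analytic cells $A^i$ and $B^j$, taking $p$ as the first coordinates. Each nonempty $A^i_p\times B^j_p$ is a connected analytic manifold. If it has a point outside $H$, then such points are dense in it by the identity theorem. Since $T^*$ is closed, (3) gives

$$A^i_p\times B^j_p\not\subset H\quad\Longrightarrow\quad A^i_p\times B^j_p\subset T^*.\tag{6}$$

Choose $e=(e',e'')\notin H$ such that all components of $\gamma=Pe'+Qe''$ are negative, and put

$$v(t,\varepsilon)=\bar v+(P^\dagger t,-Q^\dagger t)+\varepsilon e,\qquad t\in\mathbb R^m,\ \varepsilon>0.$$

For small $(t,\varepsilon)$ outside finitely many hyperplanes we have $v(t,\varepsilon)\in T^*\setminus H$. For these parameters select $(p,i,j)$ semialgebraically so that $v(t,\varepsilon)\in A^i_p\times B^j_p$.

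Decompose the parameter set cylindrically with $\varepsilon$ as the last coordinate, and take an open cell lying immediately above $\varepsilon=0$. It contains a set $U\times(0,\varepsilon_0)$, with $U$ a closed ball of radius $\rho>0$, on which $p$ is continuous and $i,j$ are constant.

Since $r\le m-1$, the Borsuk–Ulam theorem provides, for each $\varepsilon\in(0,\varepsilon_0)$, antipodal points $t,t'\in\partial U$ with $p(t,\varepsilon)=p(t',\varepsilon)$. By (6), exchanging the final parts of $v(t,\varepsilon)$ and $v(t',\varepsilon)$ produces two points of $T^*$. For these points (5) reads $\pm(t-t')+\varepsilon\gamma\le0$. Thus $2\rho=\|t-t'\|\le\varepsilon\|\gamma\|$, which is false for small $\varepsilon$. □

### 2.1 Systems with scalar memory

We say that (1) has *scalar memory* if $x_n=(y_n,z_n)\in\mathbb R\times\mathbb R^{K-1}$ and $\Lambda^n(x_{n-1})$ depends only on $y_{n-1}$. We then regard $\operatorname{gph}\Lambda^n$ as a subset of $\mathbb R\times\mathbb R^K$.

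Put $\hat y=(y^+,y^-)$. For a finite union $M\subset\mathbb R\times\mathbb R^K$ of polyhedral cones, let $\Phi(M)$ be the set of all $(p,v,p')\in\mathbb R^2\times\mathbb R^K\times\mathbb R^2$ such that

$$\langle v,(y,z)\rangle+\langle p',\hat y\rangle\le\langle p,\hat\eta\rangle\qquad\text{for all }(\eta,y,z)\in M.$$

After splitting $M$ according to the signs of $\eta$ and $y$, it suffices to test finitely many generators. So $\Phi(M)$ is a convex polyhedral cone.

**Theorem 1** *Let (1) have scalar memory, let $\bar x\in\Gamma$, and put $T_n=\mathrm T_{\operatorname{gph}\Lambda^n}(\bar y_{n-1},\bar x_n)$.*

*(i) We have $v\in\hat{\mathrm N}_\Gamma(\bar x)$ if and only if there are $p_0,\dots,p_N\in\mathbb R^2$ with $p_N=0$ and $(p_{n-1},v_n,p_n)\in\Phi(T_n)$ for all $n$.*

*(ii) We have $v\in\mathrm N_\Gamma(\bar x)$ if and only if the same condition holds with $T_n$ replaced by $\mathrm T_{T_n}(\xi_n)$, for some $\xi_n=(\eta_n,y_n,z_n)\in T_n$ with $\eta_1=0$ and $\operatorname{sgn}\eta_{n+1}=\operatorname{sgn}y_n$ for $n<N$.*

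*In particular, both cones have adjoint dimension at most two.*

*Proof* (i) Summing the defining inequalities along a trajectory of $T=\mathrm T_\Gamma(\bar x)$ proves sufficiency.

For necessity, consider the lifted cones

$$L_n=\{(\hat\eta,(y,z),\hat y)\mid(\eta,y,z)\in T_n\}.$$

Suppose that $s_0=0$ and $(s_{n-1},d_n,s_n)\in\operatorname{con}L_n$ for all $n$. We claim that $(d_1,\dots,d_n,s_n)$ is a finite sum of vectors $(e^i,\widehat{y^i})$, where $e^i$ is a trajectory of $T_1,\dots,T_n$ starting from $0$ and $y^i$ is its last memory value.

This is trivial for $n=0$. Assume it for $n$, and write $(s_n,d_{n+1},s_{n+1})$ as a sum of lifts of steps $\xi^j\in T_{n+1}$ with first coordinates $\eta^j$. Then

$$\sum_i(y^i)^+=\sum_j(\eta^j)^+=:\mu.$$

For each pair with $y^i>0$ and $\eta^j>0$, continue the trajectory $(\eta^j/\mu)e^i$ by the step $(y^i/\mu)\xi^j$. The two match, and the weights given to each such $e^i$ and each such $\xi^j$ sum to one. Treat negative values in the same way. Continue each $e^i$ with $y^i=0$ by the zero step, and precede each $\xi^j$ with $\eta^j=0$ by the zero trajectory. Since lifting is positively homogeneous, this proves the claim for $n+1$.

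Thus $d\in\operatorname{con}T$, and every $v\in T^*$ satisfies $\langle v,d\rangle\le0$. By Farkas' lemma, $(F^{-1}M)^*=F^\top M^*$ for a linear map $F$ and a convex polyhedral cone $M$. Apply this to

$$F(d,s_1,\dots,s_N)=\big((s_{n-1},d_n,s_n)\big)_{n=1}^N,\qquad M=\prod_n\operatorname{con}L_n.$$

We obtain triples $(-p_{n-1},v_n,p_n)\in L_n^*$ with $p_N=0$, as required.

(ii) Combine (2) with part (i), applied to $T$ at $d\in T$. This gives the stated condition with $\eta_{n+1}=y_n$ in place of equality of signs. If only the signs agree, we can multiply $\xi_2,\xi_3,\dots$ successively by positive numbers to achieve equality. This does not change the cones $\mathrm T_{T_n}(\xi_n)$.

Finally, only finitely many cones $\mathrm T_{T_n}(\xi_n)$ occur, and consecutive steps in (ii) share only $p_n$ and a sign. Hence both systems have order two. □

*Example 1* Let $K=1$, $N=4$, $\Lambda^1\equiv\mathbb R$ and $\Lambda^n(y)=\{\max(y,2y)\}$ for $n\ge2$. Then

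$$\Gamma=\mathbb R_+(1,2,4,8)\cup\mathbb R_+(-1,-1,-1,-1).$$

Lemma 1 applies with $\bar x=\bar v=0$ and $n=m=2$. So the bound in Theorem 1 is attained for both cones.

### 2.2 Homeomorphisms of the plane

A continuous map on $\mathbb R^2$ is *conewise linear* if finitely many rays from the origin cut the plane into sectors on which it is linear. A *kink* is a ray near which it is not linear. We identify rays with unit vectors, and arcs of the unit circle with sectors.

Fix a conewise linear homeomorphism $f$ of $\mathbb R^2$, and let $\mathcal K$ be its set of kinks. It induces a homeomorphism of the circle of rays, also denoted by $f$. Taking $\Lambda^1\equiv\mathbb R^2$ and $\Lambda^n=\{f\}$ for $n\ge2$ gives

$$\Gamma_N=\{(x,f(x),\dots,f^{N-1}(x))\mid x\in\mathbb R^2\}.$$

This is the local form of the trajectory set at a fixed point of any piecewise affine homeomorphism of the plane. We study

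$$\hat C_N=\hat{\mathrm N}_{\Gamma_N}(0),\qquad C_N=\mathrm N_{\Gamma_N}(0).$$

With $g_v(x)=\sum_{n=1}^N\langle v_n,f^{n-1}(x)\rangle$, we have $\hat C_N=\{v\mid g_v\le0\}$.

For a finite set $\mathcal R$ of rays containing the four half-axes, let $\Pi(\mathcal R)$ be the space of positively homogeneous real functions that are linear on each open sector between consecutive rays of $\mathcal R$. Continuity is not required, so its dimension is $3|\mathcal R|$.

**Theorem 2** *Assume that $f$ has a periodic ray, or that $\hat C_N$ is a linear subspace for every $N$. Then there is a finite set $\mathcal R$, independent of $N$, such that $v\in\hat C_N$ if and only if some $\pi_1,\dots,\pi_N\in\Pi(\mathcal R)$ satisfy, for all $x\in\mathbb R^2$,*

$$\begin{aligned}&\langle v_1,x\rangle+\pi_1(x)\le0,\qquad \pi_N(x)\ge0,\\&\langle v_n,f(x)\rangle+\pi_n(f(x))\le\pi_{n-1}(x),\quad n=2,\dots,N.\end{aligned}\tag{7}$$

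*Both $\hat C_N$ and $C_N$ have adjoint dimension at most $3|\mathcal R|$.*

*Proof* For any $\mathcal R$, summing (7) along a trajectory gives $g_v\le0$.

Conversely, let $v\in\hat C_N$ and define the past and future sums

$$a_n(x)=\sum_{j\le n}\langle v_j,f^{j-n}(x)\rangle,\qquad b_n(x)=\sum_{j>n}\langle v_j,f^{j-n}(x)\rangle.$$

Then $b_n\le-a_n$. Both sequences $(b_n)$ and $(-a_n)$ satisfy the second line of (7) with equality. The kinks of $a_n$ and of $b_n$ lie, respectively, in

$$O_+=\bigcup_{j\ge1}f^j(\mathcal K),\qquad O_-=\bigcup_{j\ge0}f^{-j}(\mathcal K).$$

Suppose first that $f$ has no periodic ray, so that $\hat C_N$ is a subspace. Then $b_n=-a_n$, and the kinks of this function lie in $O_+\cap O_-$. This set is finite, because for $\kappa,\kappa'\in\mathcal K$ the equation $f^{i+j}(\kappa)=\kappa'$ determines $i+j$. Take $\pi_n=b_n$, and let $\mathcal R$ consist of $O_+\cap O_-$ and the half-axes.

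Suppose next that $f$ has a periodic ray. Choose $m\ge1$ such that $\varphi=f^m$ preserves orientation and fixes a ray. A kink $\kappa$ not fixed by $\varphi$ lies in a component of the complement of the fixed set. Its forward and backward $\varphi$-orbits move monotonically to opposite ends of this open arc. Let $U_\kappa$ be the half-open subarc from $\kappa$ to the forward end. Then $\varphi(U_\kappa)\subset U_\kappa$, and every backward $\varphi$-orbit has only finitely many points in $U_\kappa$. Put

$$U=\bigcup_\kappa\bigcup_{j=0}^{m-1}f^j(U_\kappa).$$

This is a finite, possibly empty, union of arcs with $f(U)\subset U$. The set $O_+\setminus U$ is finite, since it is contained in the orbits of the periodic kinks. The set $O_-\cap U$ is finite, since $O_-$ is a finite union of backward $\varphi$-orbits and $f$ commutes with $\varphi$.

Let $\mathcal R$ consist of these two finite sets, the boundary rays of $U$ and the half-axes. Define

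$$\pi_n=b_n\ \text{ on }U,\qquad \pi_n=-a_n\ \text{ outside }U.$$

Then $\pi_n\in\Pi(\mathcal R)$ and $b_n\le\pi_n\le-a_n$, which gives the first line of (7). For $x\in U$ we have $f(x)\in U$, so the second line holds with equality. For $x\notin U$, its left side is at most

$$\langle v_n,f(x)\rangle-a_n(f(x))=-a_{n-1}(x)=\pi_{n-1}(x).$$

This proves the characterization. Each condition in (7) amounts to finitely many linear inequalities, so $\operatorname{adim}\hat C_N\le3|\mathcal R|$.

By (2), $C_N$ is the union of $\hat C_N$ and the set $S$ of those $v$ for which $g_v$ has a local maximum at some $x_1\ne0$. Let $e_1^\pm$ be the two rotations of $x_1$ by a right angle. Near $x_1$, the function $g_v$ is linear on each side of the ray through $x_1$. Hence $x_1$ is a local maximizer exactly when

$$\sum_n\langle v_n,x_n\rangle=0,\qquad\sum_n\langle v_n,e_n^\pm\rangle\le0,$$

where $x_n=f(x_{n-1})$ and $e_n^\pm$ is the directional derivative $f'(x_{n-1};e_{n-1}^\pm)$. Taking $x_n,e_n^+,e_n^-$ and the three partial sums as multipliers gives $\operatorname{adim}S\le9\le 3|\mathcal R|$. Now apply (4). □

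For the converse, assume that $f$ has no periodic ray and that $k=|\mathcal K|\ge1$. The circle map then preserves orientation and has an irrational rotation number $\alpha$. On a sector where $f(x)=Ax$, its derivative at a unit vector $x$ is $\det A/\|Ax\|^2$.

We use Denjoy's theorem in the following form [8, Chapter VI]: a piecewise $C^2$ circle homeomorphism with irrational rotation number and with derivative bounded away from zero is topologically conjugate to the corresponding rotation. From now on we measure arcs in the conjugating coordinate in $\mathbb R/\mathbb Z$. Thus $f$ acts by adding $\alpha$ and preserves lengths.

Fix $\delta\le1/2$, with $1/\delta$ a positive integer, such that every closed arc of length $\delta$ spans an angle less than $\pi$ and contains at most one ray of $\mathcal K$. The same then holds for the set $f(\mathcal K)$ of kinks of $f^{-1}$. Put

$$Z_j=\bigcup_{0\le i<j}f^{-i}(\mathcal K).$$

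This set contains the kinks of $f,\dots,f^j$.

Let $\ell/q$ be a continued fraction convergent of $\alpha$ with $8/q\le\delta$. Since $|\alpha-\ell/q|<q^{-2}$, each point $\kappa-i\alpha$ with $0\le i<q$ is at distance less than $1/q$ from $\kappa-i\ell/q$. The latter points form a grid of mesh $1/q$. Therefore

$$\begin{aligned}&\text{every open arc of length }3/q\text{ meets }Z_q,\\&\text{every open arc of length }6/q\text{ contains at most }8k\text{ rays of }Z_q.\end{aligned}\tag{8}$$

Write $\tau(x)=(x,f(x),\dots,f^q(x))$.

**Lemma 2** *Let $Y$ be a set of rays in a closed arc $J$ of length $\delta$, with mutual distances at least $3/q$. Then the vectors $\tau(y)$, $y\in Y$, are linearly independent. The same holds with $f^{-1}$ in place of $f$.*

*Proof* Let $E_j$ be the span of the components of $f^0,\dots,f^j$, restricted to the sector $J$. Let $S_j$ be the space of all conewise linear real functions on $J$ whose interior kinks lie in $Z_j$. Then

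$$E_j\subset S_j,\qquad \dim S_j=2+|Z_j\cap\operatorname{int}J|.$$

We show by induction that $E_j=S_j$. This is clear for $j=0$. Since $f^j(J)$ contains at most one kink of $f$, the interior of $J$ contains at most one ray $z\in Z_{j+1}\setminus Z_j$. If there is none, then $S_{j+1}=S_j$. Otherwise $f^j$ is linear and invertible near $z$, while $f$ is not linear near $f^j(z)$. Some component of $f^{j+1}$ therefore lies outside $S_j$. As $\dim S_{j+1}=\dim S_j+1$, the induction step follows.

List $Y$ as $y_1,\dots,y_m$ along $J$. For $i\ge2$, (8) gives a ray of $Z_q$ strictly between $y_{i-1}$ and $y_i$. The space $E_q=S_q$ contains a function that vanishes before this ray and is positive after it. It also contains a linear function that is nonzero at $y_1$. The values of these $m$ functions on $Y$ form a nonsingular triangular matrix, which proves independence.

The same argument applies to $f^{-1}$, with $-\ell/q$ approximating $-\alpha$. □

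**Theorem 3** *Assume that $f$ has no periodic ray and that $\hat C_{N_0}$ is not a subspace for some $N_0$. Then there are $c>0$ and $q_0$ such that*

$$\operatorname{adim}\hat C_N\ge cq,\qquad\operatorname{adim}C_N\ge cq$$

*whenever $q\ge q_0$ is the denominator of a convergent of the rotation number and $N\ge2q+2$.*

*Proof* The map $f$ is not linear, since otherwise $\Gamma_{N_0}$ and its polar would be subspaces. So the preceding constructions apply.

By assumption there is $v\in\hat C_{N_0}$ such that $g_v\le0$ is negative on an open arc. Finitely many successive preimages of this arc cover the circle. Hence $\sum_{j=0}^Lg_v\circ f^j$ is negative on $\mathbb R^2\setminus\{0\}$ for some $L$. For $q\ge N_0+L$ this function is a linear form in $\tau(x)$, so the cone $\operatorname{con}\tau(\mathbb R^2)$ is pointed.

By (8), consecutive rays of $Z_q$ bound arcs of length less than $3/q$. These are convex pointed sectors on which $\tau$ is linear. The cone is therefore generated by the at most $kq$ vectors $\tau(z)$, $z\in Z_q$, no two of which lie on the same ray. By Lemma 2, its dimension is at least $\delta q/3$.

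Lemma A1 now provides $Y_0\subset Z_q$ with

$$|Y_0|\ge c_0q,\qquad c_0=\frac{\delta}{6+12(6k/\delta)^3},$$

such that every subset of $Y_0$ indexes exactly the generators lying in some face.

Some closed arc $J$ of length $\delta$ contains at least $\delta|Y_0|$ rays of $Y_0$. By (8), a greedy choice among them gives a set $Y\subset Y_0\cap J$ with mutual distances at least $3/q$ and

$$|Y|\ge cq,\qquad c=\frac{\delta c_0}{8k}.$$

Faces of polyhedral cones are exposed. So there is $w$ such that $g=\langle w,\tau(\cdot)\rangle$ vanishes on $Y$ and is negative on $Z_q\setminus Y$. No two rays of $Y$ are consecutive in $Z_q$. By linearity between consecutive rays, $g\le0$, and the zero set of $g$ consists precisely of the rays in $Y$.

Put $n=q+1$. Let $\bar v\in\mathbb R^{2N}$ carry $w$ at times $n,\dots,n+q$ and vanish elsewhere. Then $\langle\bar v,d\rangle=g(d_n)$ for $d\in\Gamma_N$. Thus $\bar v\in\hat C_N$, and $\bar v$ vanishes on $\Gamma_N$ exactly along the rays spanned by the trajectories $d^y$ with $d^y_n=y\in Y$.

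The initial parts of these trajectories are $(f^{-q}(y),\dots,y)$. They are independent by Lemma 2 for $f^{-1}$. The final parts begin with $\tau(f(y))$, because $N\ge2q+2$. They are independent by Lemma 2 applied to $f(Y)\subset f(J)$. Lemma 1 completes the proof. □

**Corollary 1** *For a conewise linear homeomorphism $f$ of $\mathbb R^2$, the following are equivalent:*

1. *$\operatorname{adim}\hat C_N$ is bounded in $N$;*
2. *$\operatorname{adim}C_N$ is bounded in $N$;*
3. *for some fixed $\mathcal R$, system (7) describes $\hat C_N$ for all $N$;*
4. *$f$ has a periodic ray, or $\hat C_N$ is a subspace for all $N$.*

*If these conditions fail, both adjoint dimensions tend to infinity and are of order $N$ along a sequence of horizons. If, in addition, the rotation number has bounded partial quotients, they are of order $N$ for all large $N$.*

*Proof* Combine Theorems 2 and 3 with the trivial upper bound $2N$. For the last assertion, note that bounded partial quotients imply bounded ratios of consecutive denominators. □

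*Remark 1* The second alternative in condition 4 holds for every odd map $f$, since $g_v$ is then odd. The equivalence of conditions 1 and 3 shows that nonlinear or time-varying relations do not help to achieve bounded order for $\hat C_N$. Whenever they achieve it, one fixed system of linear inequalities does so too.

## 3 Relation to known results

### 3.1 Formulas for normal cones

The discrete Euler–Lagrange inclusions of [11, Chapter 6] and [13, Theorem 4.1] use $K$ multipliers per step, and the latter result gives equality when the graphs are convex. Theorem 1 needs neither convexity nor a constraint qualification. It covers every system with scalar memory, including the delamination relation $z_n\in\mathrm N_{[0,y_{n-1}]}(y_n)$, which is handled through a stratification of $\Gamma$ in [2, Section 4.2] and [3].

The example in [2, Remark 3] refutes one formula by means of degenerate multifunctions. Theorem 3 excludes every semialgebraic adjoint system of bounded order, for both cones, and its dynamics are single-valued and bi-Lipschitz. The obstruction is not an exponential number of strata. The origin, the rays of $Z_{N-1}$, the half-axes and the sectors between them induce a normally admissible stratification of $\Gamma_N$ with only $O(N)$ elements.

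Hempel, Goulart and Lygeros [6] give necessary and sufficient KKT conditions for a complementarity reformulation of continuous piecewise affine systems. Those conditions characterize local optimality in a space that includes non-unique auxiliary variables. As explained in [6, Section IV], this differs from local optimality in the original variables, so there is no conflict with Theorem 3.

### 3.2 Related methods

Systems (7) and Theorem 1(i) are dynamic programming inequalities. The path decomposition in the proof of Theorem 1 follows the idea behind the polyhedral formulations of dynamic programs by Martin, Rardin and Campbell [10].

The exchange of final parts in Lemma 1 is the familiar fooling-set argument. Dimension bounds of this kind appear in work on message spaces [12] and on communication of real numbers [1, 5]. The version proved here permits discontinuous multipliers and an arbitrary exceptional set inside $H$. The latter feature is what makes it applicable to the limiting cone.

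## 4 Application to systems with two modes

### 4.1 Theoretical background

For maps with two linear pieces, the subspace alternative in Corollary 1 never occurs.

**Corollary 2** *Let $f(x)=Ax+b\,|\langle c,x\rangle|$, with $b,c\in\mathbb R^2\setminus\{0\}$, be an orientation-preserving homeomorphism. Then the adjoint dimensions of $\hat C_N$ and $C_N$ are bounded in $N$ if and only if the rotation number of $f$ is rational.*

*Proof* For $v=(A^\top b,-b)$ we have $g_v(x)=-\|b\|^2|\langle c,x\rangle|$. Thus $v\in\hat C_2$ and $-v\notin\hat C_2$. An orientation-preserving circle homeomorphism has a periodic point exactly when its rotation number is rational. Now apply Corollary 1. □

### 4.2 Examples

*Example 2* Consider a spring with different stiffnesses $k_1,k_2>0$ in tension and compression. Central differences with step $h>0$ give

$$u_{n+1}-2u_n+u_{n-1}=-h^2(k_1u_n^+-k_2u_n^-).$$

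The corresponding map

$$f_h(s,t)=\big(2s-h^2(k_1s^+-k_2s^-)-t,\ s\big)$$

satisfies the assumptions of Corollary 2.

The map $f_0$ fixes the ray through $(1,1)$. For $h>0$ there is no fixed ray, because $f_h(x)=\lambda x$ with $x\neq0$ and $\lambda>0$ would force $\lambda+\lambda^{-1}=2-h^2k_i<2$ for some $i$. The rotation number is continuous in $h$, and it vanishes modulo one exactly when a ray is fixed. On every interval $(0,h_0)$ it therefore takes both rational and quadratic irrational values.

Hence there are arbitrarily small steps for which both normal cones have exact adjoint systems of bounded order. There are also arbitrarily small steps for which the order must be proportional to $N$. For those steps, no adjoint system improves by more than a constant factor on carrying the entire vector $v$.

*Example 3* Consider

$$u_{n+1}=\beta\min\{u_n,0\}-u_{n-1},\qquad \beta=2\cos\theta\ne0,\quad 0<\theta<\pi.$$

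Its rotation number is $\theta/(\pi+2\theta)$, by a formula of Beardon, Bullett and Rippon reproduced in [9, Example 3.2]. For $\beta=1$ it equals $1/5$, so both adjoint dimensions are bounded. For $\beta=1/2$ the ratio $\theta/\pi$ is irrational, since otherwise $2\cos\theta$ would be an algebraic integer. Both adjoint dimensions then tend to infinity.

## 5 Conclusion

For polyhedral systems with scalar memory, two multipliers per step describe both normal cones exactly. For conewise linear homeomorphisms of the plane with free initial state, we have characterized when any bounded number suffices at the zero trajectory. With two modes, the criterion is rationality of the rotation number.

The planar classification does not cover non-invertible or multivalued maps. Lemma 1 remains available for them, but the existence of bounded adjoint systems in that setting is left open.

## Appendix A: Auxiliary lemma

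The following lemma shows that a pointed cone whose number of generators is proportional to its dimension has a simplicial face of proportional dimension.

**Lemma A1** *Let $X$ be a finite set of nonzero vectors, no two on the same ray, generating a pointed cone of dimension $D\ge1$. Put $\lambda=2|X|/D$. Then there is $Y\subset X$ with*

$$|Y|\ge\frac{D}{2+4\lambda^3}$$

*such that every subset of $Y$ equals $X\cap F$ for some face $F$ of $\operatorname{con}X$.*

*Proof* Choose a face $G$ maximizing $\lambda\dim G-|X\cap G|$, and put $d=\dim G$. Comparison with the whole cone gives $\lambda d-|X\cap G|\ge|X|$. Hence

$$d\ge D/2,\qquad |X\cap G|\le\lambda d.$$

Comparison with a facet of $G$ shows that each facet misses at most $\lambda$ elements of $X\cap G$.

Let $V\subset X\cap G$ consist of $d$ generators of extreme rays of $G$. Every proper face of $G$ is the intersection of the facets containing it. We may therefore choose, for each $u\in X\cap G$, a facet $F_u$ of $G$ that misses $u$. For each $y\in V\setminus F_u$ with $y\ne u$, we may also choose a facet $F_{u,y}$ that contains $y$ and misses $u$.

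Define a graph on $V$ by joining, for each such pair $(u,y)$, the vertex $y$ to all elements of $V\setminus F_{u,y}$. This graph has at most $\lambda d\cdot\lambda\cdot\lambda$ edges. By Turán's theorem, a graph with $d$ vertices and $e$ edges has an independent set of size at least $d^2/(d+2e)$. We obtain an independent set $Y$ with

$$|Y|\ge\frac d{1+2\lambda^3}\ge\frac D{2+4\lambda^3}.$$

Let $Y'\subset Y$ and $u\in(X\cap G)\setminus Y'$. If $Y'\not\subset F_u$, pick $y\in Y'\setminus F_u$. Independence then gives $Y'\subset F_{u,y}$. In either case, some facet of $G$ contains $Y'$ and misses $u$. Intersecting $G$ with these facets, one for each $u$, gives a face $F$ with $X\cap F=Y'$. □

## References

1. Abelson, H.: Lower bounds on information transfer in distributed computations. J. ACM **27**, 384–392 (1980)
2. Adam, L., Červinka, M., Pištěk, M.: Normally admissible stratifications and calculation of normal cones to a finite union of polyhedral sets. Set-Valued Var. Anal. **24**, 207–229 (2016)
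3. Adam, L., Outrata, J., Roubíček, T.: Identification of some nonsmooth evolution systems with illustration on adhesive contacts at small strains. arXiv:1411.4903
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
5. Grigoriev, D.: Probabilistic communication complexity over the reals. Comput. Complex. **17**, 536–548 (2008)
6. Hempel, A.B., Goulart, P.J., Lygeros, J.: Strong stationarity conditions for optimal control of hybrid systems. arXiv:1507.02878
7. Henrion, R., Outrata, J.: On calculating the normal cone to a finite union of convex polyhedra. Optimization **57**, 57–78 (2008)
8. Herman, M.R.: Sur la conjugaison différentiable des difféomorphismes du cercle à des rotations. Publ. Math. IHÉS **49**, 5–233 (1979)
9. Lagarias, J.C., Rains, E.: Dynamics of a family of piecewise-linear area-preserving plane maps I. Rational rotation numbers. arXiv:math/0301294
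10. Martin, R.K., Rardin, R.L., Campbell, B.A.: Polyhedral characterization of discrete dynamic programming. Oper. Res. **38**, 127–138 (1990)
11. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation II. Springer (2006)
12. Mount, K., Reiter, S.: The informational size of message spaces. J. Econ. Theory **8**, 161–192 (1974)
13. Pang, C.H.J.: Subdifferential analysis of differential inclusions via discretization. arXiv:1112.2116
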